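# Sharp worst-case limits on the recombination of scenario groups in multi-horizon stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how few scenario-group subproblems can be recombined into a lower bound for a multi-horizon stochastic program. Consider programs with nonnegative costs, $N$ strategic nodes and $S$ operational scenarios per node, whose probabilities may depend on the node. A procedure solves $K$ subproblems, each retaining at most $g$ scenarios per node, and observes their optimal values and primal solutions. We ask what fraction of the optimal value it can certify when the scenarios at each node have identical data, so that the entire loss is due to recombination. We determine the worst case over the probabilities exactly, for all $N,S,g,K$. The loss can be avoided for all probabilities if and only if
$$K\ \ge\ 1+\Big\lfloor (S-1)\Big(\frac1g+\frac1{g^2}+\dots+\frac1{g^N}\Big)\Big\rfloor .$$
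These limits hold even with adaptivity, randomization and arbitrary price terms on the strategic decisions, and a greedy dissection attains them. We also show that the recently proposed node-based bound, which uses $S/g$ subproblems, is valid for all instances only when its weights agree across the nodes. One additional scenario per group restores a valid monotonic chain with $S/g$ subproblems.

## 1. Introduction

Planning models for energy systems combine a tree of long-term investment decisions with short-term operations at each of its nodes. The Multi-Horizon Stochastic Program (MHSP) of Kaut et al. (2014) represents this structure by attaching a separate set of operational scenarios to each strategic node. Realistic instances are often too large to solve, and lower bounds are then needed to assess heuristic plans.

Scenario grouping is a standard source of such bounds. It goes back to Birge (1982) and was developed by Sandıkçı et al. (2013) and Maggioni and Pflug (2016), among others; see Maggioni and Spinelli (2026) for a survey. In an ordinary scenario tree, dividing $S$ scenarios into groups of size $g$ produces $m=S/g$ subproblems. A convex combination of their optimal values is a lower bound.

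Micheli et al. (2026) extended this approach to MHSPs, where a subproblem must select a group at each of the $N$ strategic nodes. Their *expectation-based* bound enumerates all $m^N$ selections. Their *node-based* bound solves only $m$ subproblems and then reweights the cost incurred at each node. This raises the question of how many subproblems are really necessary. We show that $m$ are in general too few to recombine without loss, and we find the exact worst-case tradeoff.

The question leads to a packing problem with two known boundary cases.

- For $g=1$ and unlimited $N$, it is the "sand" problem of speed-robust scheduling. Its value $1-(1-1/S)^K$ was obtained by Eberle et al. (2023) for $K=S$ and by Minařík and Sgall (2024) for $K\ge S$. Our least favorable probabilities, and the comparison argument used to analyze them, extend theirs.
- For $g\ge2$, Peterson and Kronmal (1980) generalized the alias method of Walker (1977). They wrote any distribution on $S$ points as an equiprobable mixture of $\lceil (S-1)/(g-1)\rceil$ distributions on at most $g$ points. This is the limit of our threshold as $N\to\infty$.

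For $g=1$, our algorithm is the greedy coupling of Kocaoglu et al. (2017), which has mainly been studied for entropy minimization (Compton, 2022; Wang, 2026). The count $N(S-1)+1$ in that case is Carathéodory's bound. To the best of our knowledge, the threshold and the tradeoff for general $N$ and $g$ are new, as is their connection with bounding procedures.

The main contributions are as follows. Costs are nonnegative unless stated otherwise.

1. We give a counterexample to the validity of the node-based bound and determine the largest factor by which it can exceed the optimal value (Proposition 1).
2. We consider all valid procedures that observe only the optimal values and primal solutions of $K$ subproblems. The best fraction they can certify on instances without operational variation equals the value of a packing problem (Proposition 2).
3. We determine the worst case of this value over the operational probabilities, for every $N,S,g,K$ (Theorem 1 and Corollary 1). With $K=S/g\le N$, it tends to $1-1/e$ for $g=1$ and to $3/4$ for $g=2$ as $S$ grows.
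4. We construct a valid monotonic chain with $S/g$ subproblems of $g+1$ scenarios per node (Proposition 5).

Section 2 introduces the model. Section 3 contains the results and their proofs. Section 4 evaluates them at the instance sizes of Micheli et al. (2026), and Section 5 concludes.

## 2. Preliminaries and Background

### 2.1. Weighted Subproblems

Write $[N]=\{1,\dots,N\}$. The strategic tree has nodes $n\in[N]$ with probabilities $\pi_n>0$. Node $n$ has operational scenarios $\omega\in[S]$, $S\ge2$, with probabilities $p_{n,\omega}>0$ that sum to one. The array $p$ has rows $p_n$. The group size satisfies $1\le g\le S$.

The strategic decision $x=(x_n)$ lies in a mixed-integer linear set $X$. For $A\subseteq[S]$, let $Y_n(x_n,A)$ be the set of operational decisions $(y_n^\omega)_{\omega\in A}$ that satisfy the constraints of the scenarios in $A$, including non-anticipativity among them. Put
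$$f_{n,\omega}(x,y)=\pi_n\Big(c_nx_n+\sum_\tau q_n^{\omega,\tau}y_n^{\omega,\tau}\Big),$$
where $\tau$ runs over the operational stages. For a weight array $w\in\mathbb R_+^{N\times S}$ and a *price term* $h:X\to\mathbb R$, define
$$V(w,h)=\inf\Big\{h(x)+\sum_{n}\sum_{\omega\in\operatorname{supp}w_n}w_{n,\omega}f_{n,\omega}(x,y)\ :\ x\in X,\ \ y_n\in Y_n(x_n,\operatorname{supp}w_n)\ \ \forall n\Big\}.$$
Let $V(w)=V(w,0)$. The optimal value of the full problem is $\mathit{MHSP}=V(p)$. We assume that this problem is feasible and that all variables and cost coefficients are nonnegative.

An array is *$g$-sparse* if every row has at most $g$ nonzero entries. A *$g$-group* is a $g$-sparse array whose rows are probability vectors. The following lemma is the usual argument behind group bounds (cf. Maggioni and Pflug, 2016).

**Lemma 1.** *Let $P^k\in\mathbb R_+^{N\times S}$ and $\lambda_k\ge0$ satisfy $\sum_k\lambda_kP^k\le w$ entrywise. Then $\sum_k\lambda_kV(P^k)\le V(w)$, where terms with $\lambda_k=0$ are omitted. If $\sum_k\lambda_kP^k=w$, the costs may have any sign.*

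*Proof.* Take a feasible solution of the subproblem with weights $w$, and let $f$ be its array of costs. If $\lambda_k>0$, its restriction to the support of $P^k$ is feasible for the subproblem with weights $P^k$. Hence $\sum_k\lambda_kV(P^k)\le\langle\sum_k\lambda_kP^k,f\rangle\le\langle w,f\rangle$. Only the last step uses $f\ge0$, and it is an identity in the equality case. ∎

All our examples have the following form.

**Definition 1.** A *siting instance* is given by arrays $u^1,\dots,u^M\in\mathbb R_+^{N\times S}$. The root selects one of $M$ sites through a vector in $\mathbb Z_+^M$ with entries summing to one. Every other node copies the decision of its ancestor. There is no strategic cost. At the last operational stage, the shortfall $y_n^\omega=\pi_n^{-1}\sum_iu^i_{n,\omega}x_{n,i}$ is bought at unit price.

Identifying $X$ with $[M]$, we have
$$V(w,h)=\min_{i\in[M]}\big\{h(i)+\langle w,u^i\rangle\big\}.\tag{1}$$

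### 2.2. Bounding Procedures

**Definition 2.** A *$(g,K)$-procedure* knows the tree, the probabilities and $X$. It submits at most $K$ queries $(w,h)$ with $g$-sparse $w$, possibly adaptively and at random. For each query, a solver returns $V(w,h)$ and an optimal solution, if one exists. The procedure then outputs a number. It is *valid* if the output never exceeds $\mathit{MHSP}$, for any instance, any choice among optimal solutions and any outcome of the randomization.

The output may be any function of the answers, and the groups may overlap and be reweighted. Price terms allow Lagrangian and proximal terms on the strategic decisions. The definition excludes methods that use dual solutions of the subproblems or read the scenario data directly, such as Benders decomposition and expected value bounds.

Group bounds have two sources of error: the subproblems see too little uncertainty, and their values must be recombined. The next definition isolates the second.

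**Definition 3.** An instance is *flat* if, at each strategic node, all operational scenarios have the same costs and constraint data. The *efficiency* of a valid procedure at $p$ is the infimum of $\mathbb E[\text{output}]/\mathit{MHSP}$ over all solvers and all flat instances with probabilities $p$ and $\mathit{MHSP}>0$.

In a flat instance, the decisions of the cheapest retained scenario at a node can be copied to all scenarios of that node. Thus $V(P)=\mathit{MHSP}$ for every group $P$. Every valid convex combination of group values therefore has efficiency one, including the expectation-based bound.

Efficiency one is a minimal requirement, and it does not imply exactness on other instances. An upper bound on efficiency, on the other hand, also bounds the ratio that can be guaranteed over all instances.

## 3. Limits of Recombination for Multi-Horizon Problems

We first examine the node-based combination. We then characterize the best possible combination, determine its worst case, and construct a monotonic chain.

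### 3.1. Node-Based Combination

*Dissection.* At a given level, Micheli et al. (2026) write
$$p_n=\sum_{j=1}^m\phi_{n,j}P_{n,j},\qquad \phi_{n,j}>0,\qquad\sum_j\phi_{n,j}=1.\tag{2}$$
The probability vectors $P_{n,1},\dots,P_{n,m}$ have disjoint supports, apart from an optional set of fixed scenarios common to all of them. Each support contains a scenario that is not fixed. Let $P^j$ be the group with rows $P_{n,j}$.

*Subproblems & Bound.* Solve the subproblem with weights $P^j$. Let $C_{n,j}$ be the contribution of node $n$ to its optimal value, so that $\sum_nC_{n,j}=V(P^j)$. The node-based bound is
$$\mathit{MHNOG}=\sum_{j}\sum_n\phi_{n,j}C_{n,j}.$$

**Example 1.** Take the three-node tree of Example 1 in Micheli et al. (2026), for which
$$p_1=\tfrac15(1,1,2,1),\qquad p_2=\tfrac16(1,1,2,2),\qquad p_3=\tfrac17(1,3,2,1).$$
Use their subsets $\{1,2\}$ and $\{3,4\}$, so that $\phi_{2,1}=1/3$ and $\phi_{3,1}=4/7$. Consider two sites whose only nonzero costs are
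$$u^1_{3,1}=u^1_{3,2}=14,\qquad u^2_{2,1}=u^2_{2,2}=15.$$
The first subproblem selects site 1 and incurs cost 14 at node 3. The second has cost zero. Therefore
$$\mathit{MHNOG}=\tfrac47\cdot14=8>5=\min\{\tfrac47\cdot14,\ \tfrac13\cdot15\}=\mathit{MHSP}.$$

This contradicts Proposition 2 of that paper, and hence its Proposition 6(b) at the top strategic level. The proof given there multiplies the terms of an inequality between sums by factors that depend on the node, which need not preserve the inequality.

*Properties.* The largest possible error has a simple expression.

**Proposition 1.** *Fix the dissection (2) and let $\kappa=\max_{j,n,n'}\phi_{n,j}/\phi_{n',j}$. Over instances with nonnegative costs and $\mathit{MHSP}>0$,*
$$\sup\ \mathit{MHNOG}/\mathit{MHSP}=\kappa.$$
*In particular, the node-based bound is valid for all instances if and only if $\phi_{n,j}$ does not depend on $n$.*

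*Proof.* Put $\lambda_j=\min_n\phi_{n,j}$. Then $\sum_j\lambda_jP^j\le p$, and Lemma 1 gives
$$\mathit{MHNOG}\le\kappa\sum_j\lambda_jV(P^j)\le\kappa\,\mathit{MHSP}.$$
If $\kappa=1$, flat instances give equality.

Otherwise, let $(j,n,n')$ attain $\kappa$. Choose scenarios $\omega\in\operatorname{supp}P_{n,j}$ and $\omega'\in\operatorname{supp}P_{n',j}$ that are not fixed. For $\eta>0$, take two sites whose only nonzero costs are
$$u^1_{n,\omega}=1/P_{n,j}(\omega),\qquad u^2_{n',\omega'}=(1+\eta)/P_{n',j}(\omega').$$
Subproblem $j$ selects site 1, and all other subproblems have cost zero. Thus $\mathit{MHNOG}=\phi_{n,j}$, whereas $0<\mathit{MHSP}\le(1+\eta)\phi_{n',j}$. Let $\eta\to0$. ∎

### 3.2. Arbitrary Combinations

*Dissection.* Lemma 1 suggests using one weight per subproblem, common to all nodes.

**Definition 4.** A *$(g,K)$-packing* of $p$ consists of $g$-groups $P^1,\dots,P^K$ and weights $\lambda_k\ge0$ with $\sum_k\lambda_kP^k\le p$. Its *mass* is $\sum_k\lambda_k$. The largest mass is denoted by $\mu(p,g,K)$.

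The maximum exists by compactness. It is at most one, with equality exactly when $p$ is a convex combination of $K$ $g$-groups.

*Subproblems & Bound.* A packing yields the valid bound $\sum_k\lambda_kV(P^k)$. Its subproblems can be solved in parallel, and its efficiency equals its mass.

*Properties.* The additional freedom in Definition 2 cannot improve on this.

**Proposition 2.** *For every strategic tree and all $p,g,K$, the largest efficiency of a valid $(g,K)$-procedure at $p$ is $\mu(p,g,K)$.*

*Proof.* An optimal packing attains this value. For the converse, we construct a flat instance that the procedure cannot distinguish from one with optimal value at most $\mu(p,g,K)$.

Take $M$ sites and assign them independent types, uniform on $[N]$. For a site $i$ of type $n$, let $u^i$ have ones in row $n$ and zeros elsewhere. Every realization is flat and has optimal value one. For a query $(w,h)$, order the sites by increasing $h(i)$, breaking ties by index. Let the solver return the first optimal site in this order.

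Fix the random choices of a valid procedure. For its $k$th query $(w^k,h_k)$, let
$$\sigma_k=\min_n\sum_\omega w^k_{n,\omega},$$
and let $n_k$ attain the minimum. For the analysis, reveal the types of the still unrevealed sites in the order defined by $h_k$. Stop when a site $i_k$ of type $n_k$ appears, or when no site remains.

Any site $i$ that is still unrevealed comes after $i_k$ in the order and satisfies
$$h_k(i)+\langle w^k,u^i\rangle\ \ge\ h_k(i_k)+\sigma_k\ =\ h_k(i_k)+\langle w^k,u^{i_k}\rangle.\tag{3}$$
By (1), the answer is therefore determined by the revealed types. The unrevealed types remain independent and uniform, so each query reveals at most $N$ sites in expectation. By Markov's inequality, with probability at least $1-NK/M$ some site $i_0$ is never revealed.

On this event, replace $u^{i_0}$ by an optimal solution $u$ of the linear program
$$\min\big\{\langle p,u\rangle:\ u\ge0,\ \ \langle w^k,u\rangle\ge\sigma_k\ \ \forall k\big\}.\tag{4}$$
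This program is feasible and bounded below. Inequality (3) continues to hold for $i_0$. By induction on $k$, the modified instance produces the same queries and answers, and hence the same output. Validity on the modified instance forces this output to be at most $\langle p,u\rangle$.

By duality in (4), $\langle p,u\rangle=\sum_k\alpha_k\sigma_k$ for some $\alpha\ge0$ with $\sum_k\alpha_kw^k\le p$. For each $k$ with $\sigma_k>0$, normalize the rows of $w^k$ to obtain a $g$-group $P^k$, and put $\lambda_k=\alpha_k\sigma_k$. Every row sum of $w^k$ is at least $\sigma_k$, so $\lambda_kP^k\le\alpha_kw^k$. These groups form a packing, whence $\langle p,u\rangle\le\mu(p,g,K)$.

Outside the event, the output is at most one. Averaging over the types and the random choices of the procedure, some realization of the types has expected output at most $\mu(p,g,K)+NK/M$. Let $M\to\infty$. ∎

**Remark 1.** In a siting instance, deleting strategic scenarios amounts to setting some rows of $w$ to zero and rescaling the others. The upper bound in Proposition 2 therefore also covers procedures that dissect the strategic tree. It also holds if the solver reports the cost of its solution at each node and retained scenario.

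### 3.3. The Worst Case over the Operational Probabilities

**Definition 5.** An integer sequence $0=K_0\le K_1\le\dots\le K_N=K$ is *admissible* if $gK_n<S+K_{n-1}$ for all $n\in[N]$. Define
$$\varepsilon(N,S,g,K)=\max\ \prod_{n=1}^N\frac{S+K_{n-1}-gK_n}{S-(g-1)K_{n-1}},\tag{5}$$
where the maximum is over admissible sequences. If there is none, set $\varepsilon=0$.

Each numerator in (5) is positive and at most the corresponding denominator. Our main result is the following.

**Theorem 1.** *For all $N,K\ge1$, $S\ge2$ and $1\le g\le S$,*
$$\min_p\ \mu(p,g,K)=1-\varepsilon(N,S,g,K).$$
*Consequently, on any strategic tree with $N$ nodes and with nonnegative costs, $1-\varepsilon(N,S,g,K)$ is the largest efficiency that valid $(g,K)$-procedures can guarantee for all operational probabilities.*

The first assertion follows from Propositions 3 and 4 below. The second then follows from Proposition 2.

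#### 3.3.1. Least Favorable Probabilities

In the construction, each node has one nominal scenario and $S-1$ equally likely deviations. Only the probability of a deviation varies between nodes.

**Proposition 3.** *There is an array $p$ with positive entries such that $\mu(p,g,K)\le1-\varepsilon(N,S,g,K)$.*

*Proof.* Assume $\varepsilon>0$, since otherwise there is nothing to prove, and fix a maximizing sequence in (5). Let $R_n$ be the product of the first $n$ factors, so that $R_0=1$ and $R_N=\varepsilon$. Put
$$\delta_n=\frac{R_{n-1}}{S-(g-1)K_{n-1}}.$$
Then $R_{n-1}-R_n=g(K_n-K_{n-1})\delta_n$. Moreover, $\delta_1=1/S$ and
$$\frac{\delta_{n+1}}{\delta_n}=\frac{S+K_{n-1}-gK_n}{S+K_n-gK_n}\in(0,1].$$
Hence
$$p_n=\big(1-(S-1)\delta_n,\ \delta_n,\dots,\delta_n\big)$$
is a positive probability vector. Define comparison weights $\lambda_k^*=g\delta_n$ for $K_{n-1}<k\le K_n$. The first $K_n$ of them sum to $1-R_n$.

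Suppose that a packing with weights $\lambda_1\ge\dots\ge\lambda_K$ has mass greater than $1-R_N$. Let $k$ be the last index with $\lambda_k>\lambda_k^*$. Since $\lambda_j\le\lambda_j^*$ for $j>k$,
$$\sum_{j\le k}\lambda_j>\sum_{j\le k}\lambda_j^*.\tag{6}$$

Choose $n$ with $K_{n-1}<k\le K_n$. For each $j\le k$, the vector $\lambda_jP_n^j\le p_n$ has total $\lambda_j>g\delta_n$ and at most $g$ nonzero entries. It must therefore use the nominal scenario, and it places at least $\lambda_j-(g-1)\delta_n$ there. Summing over $j\le k$ and using (6),
$$\begin{aligned}
1-(S-1)\delta_n&\ge\sum_{j\le k}\lambda_j-k(g-1)\delta_n\\
&>1-R_{n-1}+g(k-K_{n-1})\delta_n-k(g-1)\delta_n\\
&=1-\big(S-(k-K_{n-1})\big)\delta_n .
\end{aligned}$$
This contradicts $k-K_{n-1}\ge1$. ∎

**Example 2.** Let $N=2$, $S=4$ and $g=K=2$. The only admissible sequence is $(0,1,2)$, and it gives
$$p_1=(\tfrac14,\tfrac14,\tfrac14,\tfrac14),\qquad p_2=(\tfrac12,\tfrac16,\tfrac16,\tfrac16),\qquad\varepsilon=\tfrac16.$$
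Node 1 limits both weights to $1/2$. If one weight is at most $1/3$, the mass is at most $5/6$. If both exceed $1/3$, both groups must contain the nominal scenario of node 2. One deviation is then left out, and the mass is again at most $5/6$.

#### 3.3.2. A Greedy Dissection

*Dissection.* Maintain residual vectors $v_n$ with a common total $R$, starting from $v_n=p_n$ and $R=1$. Let $B(v)$ be the sum of the $g$ largest entries of $v$. Step $k$ is as follows.

1. Set $\lambda_k=\min_nB(v_n)$. Choose a minimizing node $n_k$, called the *bottleneck*.
2. At each node, sort the positive residual entries as $e_1\le\dots\le e_r$. If $r\le g$, select all of them. Otherwise, select the first window of $g$ consecutive entries whose sum is at least $\lambda_k$.
3. Remove mass $\lambda_k$ from the selected entries, emptying them from left to right. The removed vector, divided by $\lambda_k$, is the row $P^k_n$.

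The window exists because $B(v_n)\ge\lambda_k$. If $\lambda_k=R$, the step is *final* and the algorithm stops with mass one. Otherwise, $R$ decreases by $\lambda_k$. The weights are positive, and they are nonincreasing because the residuals only decrease.

*Subproblems & Bound.* The first $K$ steps, or all steps if there are fewer, form a $(g,K)$-packing. The construction does not depend on $K$, so the bound $\sum_k\lambda_kV(P^k)$ can be accumulated one subproblem at a time.

*Properties.* In a non-final step, the bottleneck has more than $g$ positive entries. Its selected window sums to exactly $\lambda_k$, so it loses $g$ positive entries. Other nodes may lose very few. The next lemma shows that such nodes cause no later difficulty.

**Lemma 2.** *If a node loses fewer than $g-1$ positive entries in step $k$, it is not the bottleneck of any later non-final step.*

*Proof.* The statement is empty for $g=1$, so let $g\ge2$. We show that the sorted positive entries of this node satisfy
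$$r\le g\qquad\text{or}\qquad e_2+\dots+e_g>\lambda_k\tag{7}$$
before step $k$ and before every later step.

Suppose $r>g$ before step $k$. If the selected window were not the first, the preceding window would have sum less than $\lambda_k$. The $g-1$ entries shared by the two windows would then be emptied, contrary to the hypothesis. Thus the first window is selected, and $e_1+\dots+e_{g-1}>\lambda_k$. This implies (7).

Now suppose that (7) holds before a step $k'\ge k$. The condition $r\le g$ persists. If $r>g$, the first window is selected, because $\lambda_{k'}\le\lambda_k$. The remaining positive entries, in sorted order, are $e_i',e_{i+1},\dots,e_r$ for some $i\ge1$ and $0<e_i'\le e_i$. If more than $g$ remain, those in positions $2,\dots,g$ sum to
$$e_{i+1}+\dots+e_{i+g-1}\ge e_2+\dots+e_g>\lambda_k.$$
Hence (7) persists.

Finally, (7) gives either $B(v_n)=R$ or $B(v_n)>\lambda_k\ge\lambda_{k'}$. Neither is possible for the bottleneck of a non-final step $k'$. ∎

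The loss can now be expressed in terms of the sequence of bottlenecks. For a word $(n_1,\dots,n_K)\in[N]^K$, put
$$d_k=|\{j<k:n_j=n_k\}|,\qquad z_k=(g-1)(k-1)+d_k,\qquad\psi(z)=1-\frac g{S-z}.$$
Call the word *feasible* if $z_k<S-g$ for all $k$.

**Lemma 3.** *A feasible word exists if and only if an admissible sequence exists. In that case, the maximum of $\prod_k\psi(z_k)$ over feasible words is $\varepsilon(N,S,g,K)$.*

*Proof.* First consider a nondecreasing word, and let $K_n$ count its letters that are at most $n$. The occurrences of letter $n$ have
$$z=(g-1)K_{n-1}+gj,\qquad 0\le j<K_n-K_{n-1}.$$
If letter $n$ occurs, these values are all below $S-g$ exactly when $gK_n<S+K_{n-1}$. Their factors $\psi(z)$ then telescope to the $n$th factor of (5). If letter $n$ does not occur, its admissibility inequality follows from that for $n-1$, or is trivial when $n=1$, and its factor is one. Thus nondecreasing feasible words correspond to admissible sequences, with equal products.

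It remains to show that some maximizing feasible word is nondecreasing. Take the lexicographically smallest maximizer, and suppose that $n_k=b>a=n_{k+1}$. Let $\alpha$ and $\beta$ count the occurrences of $a$ and $b$ before position $k$.

If $\alpha<\beta$, consider the first position at which the count of $b$ exceeds that of $a$. It carries the letter $b$, and the two counts are equal just before it. Interchange the names $a$ and $b$ from this position onward. All $d_j$ are unchanged and the word becomes lexicographically smaller, a contradiction.

If $\alpha\ge\beta$, swap positions $k$ and $k+1$. With $z=(g-1)(k-1)$, the pair $(z_k,z_{k+1})$ changes as follows:
$$(z+\beta,\ z+g-1+\alpha)\ \longmapsto\ (z+\alpha,\ z+g-1+\beta).$$
The new values lie between the old ones and have the same sum, and the other $z_j$ are unchanged. The word therefore remains feasible. The function $\log\psi$ is concave on $z<S-g$, since its second derivative is $(S-z)^{-2}-(S-g-z)^{-2}<0$. Hence the product does not decrease. The new word is lexicographically smaller, again a contradiction. ∎

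**Proposition 4.** *For every $p$ and every $K$, the greedy packing has mass at least $1-\varepsilon(N,S,g,K)$ after at most $K$ steps.*

*Proof.* We may assume that the first $K$ steps are non-final. Consider step $k\le K$. By Lemma 2, its bottleneck lost at least $g-1$ positive entries in each earlier step. It lost $g$ in each of the $d_k$ earlier steps in which it was the bottleneck. Its current number $r$ of positive entries therefore satisfies
$$g<r\le S-z_k.$$
In particular, the word of bottlenecks is feasible. The $g$ largest of $r$ entries carry at least a fraction $g/r$ of their total, so $\lambda_k\ge gR/(S-z_k)$. The residual mass after $K$ steps is thus at most $\prod_k\psi(z_k)$, and Lemma 3 applies. ∎

This completes the proof of Theorem 1.

#### 3.3.3. The Number of Subproblems

**Corollary 1.** *The following statements hold.*

*(a) Valid $(g,K)$-procedures of efficiency one exist for every $p$ if and only if*
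$$K\ge K^*(N,S,g):=1+\Big\lfloor(S-1)\sum_{i=1}^Ng^{-i}\Big\rfloor.$$
*Equivalently, $K^*$ is the least $K$ such that any $N$ distributions on $S$ points are mixtures, with common weights, of $K$ distributions on at most $g$ points each.*

*(b) If $N\ge K$ and $K(g-1)<S-1$, then*
$$\varepsilon(N,S,g,K)=\prod_{k=0}^{K-1}\Big(1-\frac g{S-k(g-1)}\Big).$$
*For fixed $g$ and $K=S/g\le N$, this tends to $g^{-g/(g-1)}$ as $S\to\infty$ if $g\ge2$, and to $1/e$ if $g=1$.*

*(c) If $g=1$ and $K=jN+i\le N(S-1)$ with $0\le i<N$, then*
$$\varepsilon(N,S,1,K)=\Big(1-\frac jS\Big)^{N-i}\Big(1-\frac{j+1}S\Big)^{i}.$$

*Proof.* (a) Let $a_0=0$ and $a_n=\lfloor(S-1+a_{n-1})/g\rfloor$. The identity $\lfloor\lfloor t\rfloor/g\rfloor=\lfloor t/g\rfloor$ gives
$$a_n=\Big\lfloor(S-1)\sum_{i\le n}g^{-i}\Big\rfloor,$$
which is nondecreasing in $n$. By induction, every admissible sequence satisfies $K_n\le a_n$.

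Conversely, if $K\le a_N$, put $K_n=\min\{K,a_n\}$. When $a_{n-1}\le K$, we have $gK_n\le ga_n\le S-1+K_{n-1}$. Otherwise $K_n=K_{n-1}=K$, and $(g-1)K\le ga_n-a_{n-1}\le S-1$. The sequence is thus admissible. Hence $\varepsilon=0$ exactly when $K\ge a_N+1$. The mixture statement also covers distributions with zero entries, since Proposition 4 does not use positivity.

(b) The function $\psi$ is decreasing, so a word with distinct letters is optimal in Lemma 3. Such a word is feasible exactly when $K(g-1)<S-1$. For $S=gK$, the logarithm of the product is
$$-\sum_{k<K}\frac g{gK-k(g-1)}+O(1/K)\ \longrightarrow\ -\int_0^1\frac{g\,dt}{g-(g-1)t}.$$
The integral equals $g\log g/(g-1)$ for $g\ge2$, and $1$ for $g=1$.

(c) Here (5) maximizes $\prod_n(1-k_n/S)$ over integers $0\le k_n<S$ with sum $K$. By concavity of the logarithm, it is optimal to make the $k_n$ as equal as possible. ∎

For $N=1$, part (a) gives the familiar count $\lceil S/g\rceil$. All further terms in $K^*$ come from the multi-horizon structure.

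**Remark 2 (prescribed subsets).** Suppose that row $n$ of every query must be a multiple of one of the vectors $P_{n,j}$ in (2). The proof of Proposition 2 is unchanged, because normalizing rows preserves this restriction. By inspecting the scenarios that are not fixed, one sees that such groups form a packing exactly when the total weight assigned to $P_{n,j}$ is at most $\phi_{n,j}$ for all $n,j$. The optimal efficiency is therefore $\mu(\phi,1,K)$, and Theorem 1 applies with $(S,g)$ replaced by $(m,1)$. In the worst case, efficiency one requires exactly $N(m-1)+1$ subproblems.

**Remark 3 (typical probabilities).** The arrays with $\mu(p,g,K)=1$ lie in finitely many polynomial images of parameter sets of dimension $K-1+KN(g-1)$. They have measure zero when this is less than $N(S-1)$. For $K=m=S/g$, that condition is $(N-1)(m-1)\ge1$. Thus, when $N,m\ge2$, efficiency one is impossible with $m$ subproblems for almost every $p$.

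**Remark 4 (costs of both signs).** Suppose that negative costs are allowed, and that the queries are $g$-groups without price terms. If $\mu(p,g,K)<1$, a valid procedure cannot return a finite bound even on the instance with two sites of zero cost.

Indeed, let the solver always return site 1. The array $p$ is outside the cone generated by the queried groups. Farkas' lemma gives $u$ with $\langle P^k,u\rangle\ge0$ for all $k$ and $\langle p,u\rangle<0$. Give site 2 the costs $Lu$, using a negative strategic cost to realize the negative entries. The answers are unchanged, while the optimal value tends to $-\infty$ as $L\to\infty$.

### 3.4. A Monotonic Chain with One Additional Scenario

The budget of $S/g$ subproblems can be kept if each group is allowed one more scenario per node. We use the following result of Peterson and Kronmal (1980), and include a proof for completeness.

**Lemma 4.** *For positive integers $b$ and $g$, a probability vector with at most $bg+1$ positive entries is the average of $b$ probability vectors with at most $g+1$ positive entries each.*

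*Proof.* Scale the vector to have total $b$ and use induction on $b$, the case $b=1$ being immediate. Pad the positive entries with zeros to length $bg+1$ and sort them. The $g$ smallest sum to at most one, and the $g+1$ largest sum to at least one.

Take the first window of $g+1$ consecutive entries with sum at least one. Its first $g$ entries sum to at most one. Removing unit mass from left to right therefore leaves total $b-1$ on at most $(b-1)g+1$ entries. ∎

*Dissection.* Let $g_1<\dots<g_L=S$, where each size divides the next, and put $m_\gamma=S/g_\gamma$. Level $L$ consists of the single array $p$. Given an array at level $\gamma+1$, apply Lemma 4 to each row with $g=g_\gamma$ and $b=g_{\gamma+1}/g_\gamma$. For each $j\in[b]$, collect the $j$th component of every row into one array. Level $\gamma$ then consists of $m_\gamma$ arrays $P^{\gamma,j}$, each a $(g_\gamma+1)$-group.

*Subproblems & Bound.* Define
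$$\mathit{LB}(\gamma)=\frac1{m_\gamma}\sum_{j=1}^{m_\gamma}V(P^{\gamma,j}).$$

*Properties.* These bounds form the chain that the node-based combination was intended to provide.

**Proposition 5.** *For every feasible MHSP, with arbitrary operational probabilities and costs of any sign,*
$$\mathit{LB}(1)\le\mathit{LB}(2)\le\dots\le\mathit{LB}(L)=\mathit{MHSP}.$$
*Every level is exact on flat instances.*

*Proof.* Each array is the average of its children, so the equality case of Lemma 1 gives the chain. On a flat instance, every group has value $\mathit{MHSP}$. ∎

By Remark 3, when $N\ge2$ and $\gamma<L$, the size $g_\gamma+1$ is the smallest that permits efficiency one with $m_\gamma$ subproblems, for almost every $p$.

## 4. Numerical Results

Table 1 evaluates the formulas for $S=64$ and $N=31$, the size of the large instance in Micheli et al. (2026). The entries are worst cases over the operational probabilities and are not measurements on their case study. "Free groups" refers to Definition 2, and "prescribed subsets" to Remark 2.

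| $g$ | $m=S/g$ | Subproblems for efficiency one, free groups | Subproblems for efficiency one, prescribed subsets | Efficiency with $m$ subproblems, free groups | Efficiency with $m$ subproblems, prescribed subsets |
|---|---|---|---|---|---|
| 1 | 64 | 1954 | 1954 | 0.638 | 0.638 |
| 2 | 32 | 63 | 962 | 0.754 | 0.638 |
| 4 | 16 | 21 | 466 | 0.848 | 0.644 |
| 8 | 8 | 9 | 218 | 0.914 | 0.656 |
| 16 | 4 | 5 | 94 | 0.958 | 0.684 |
| 32 | 2 | 3 | 32 | 0.985 | 0.750 |

*Table 1: Worst-case subproblem counts and efficiencies, the latter rounded to three decimals.*

Allowing the groups to overlap and be reweighted has a large effect. For $g=8$, the expectation-based combination uses $8^{31}$ subproblems. The same subsets require 218 in the worst case, whereas free groups require 9.

Micheli et al. (2026) do not list the operational probabilities of their case study. If these agree across the strategic nodes, the node-based values they report are valid lower bounds.

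## 5. Conclusions

This paper determined the worst-case loss caused by recombining $K$ subproblems of a multi-horizon program with nonnegative costs, when only their optimal values and primal solutions are observed. On flat instances, the loss is exactly $\varepsilon(N,S,g,K)$. It vanishes at
$$K=1+\big\lfloor(S-1)(g^{-1}+\dots+g^{-N})\big\rfloor.$$
One greedy dissection attains the optimal guarantee for all $K$ simultaneously. Adaptivity, randomization and strategic price terms do not improve it.

The node-based bound is valid for all instances precisely when its weights agree across the strategic nodes. When they differ, one additional scenario per group gives a valid monotonic chain with $S/g$ subproblems.

Our results do not quantify the further loss that arises when the operational scenarios have different data. Choosing, among packings of mass one, those that make this loss small remains a question for future work.
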